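# Optimal Public Preconditioning for Differentially Private Linear Regression via a Degrees-of-Freedom Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whitening private records with a public second-moment matrix stabilizes differentially private least squares. We ask whether this matrix is the best preconditioner that the public sample can supply. The relevant cost is the averaged condition number $\bar\kappa$ of the transformed covariates. With $n\ge d$ public records in dimension $d$ and $k=n-d+1$, the public second moment gives $\bar\kappa\asymp n/k$. We show that a fixed rescaling of its Cholesky factor gives $\bar\kappa\le(1+o(1))\log^2(n/k)$ as $n/k\to\infty$. No function of the public sample has a better worst-case guarantee, even in the leading constant. The upper bound holds for every centered log-concave design, with arbitrary covariance, down to $n=d$. At $n=d$, it lowers the private sample size needed for the stability condition of sufficient statistics perturbation from order $d^{5/2}$ to order $d^{3/2}$, up to logarithms.

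## 1 Introduction

Sufficient statistics perturbation (SSP) makes least squares differentially private (DP) in a single release. It clips the records, adds noise to their second moment and cross-moment, and solves the noisy normal equations. The noise grows with the trace of the second moment, while the tolerance for noise is set by its smallest eigenvalue.

Public data can improve this ratio at no privacy cost. Cao and Zhang [1] whiten the private covariates with the public second-moment matrix $\hat\Sigma_B$; see also [2]. Their analysis needs a public sample of size a constant multiple of $d$, and their experiments show a marked loss of accuracy at size $d+1$. Bie, Kamath and Singhal [3] use $d+1$ public Gaussian records to obtain a condition number polynomial in $d$. They then remove it with further private computation, such as the multi-round method of [4]. All of these public preconditioners are the empirical second moment or covariance.

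We ask how much of the loss near $n=d$ is forced by the data, and how much comes from this choice. The contributions are as follows.

- **An exponential improvement.** A degrees-of-freedom correction lowers the averaged condition number from order $n/k$ to $(1+o(1))\log^2(n/k)$. This holds for a class of designs that includes all centered log-concave laws and some heavy-tailed ones.
- **A matching lower bound.** Every preconditioner incurs $(1-o(1))\log^2(n/k)$ on some Gaussian design.
- **Regression with $d$ public records.** One-shot SSP keeps its $d^{3/2}$ rate, up to logarithms, at the smallest public sample size for which $\hat\Sigma_B$ is invertible.

Rescaled Cholesky estimators go back to James and Stein [5]; see also [6]. We claim no novelty for the estimator, or for the invariance reduction [7] in the lower bound. That classical theory treats Gaussian data under losses such as Stein's. Donoho and Ghorbani [8] study condition-number loss in spiked models.

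For non-Gaussian rows, sharp spectral edges are known when $d/n$ tends to a constant below one [9]. Bounds on the inverse trace are known for $n\ge Cd$ [10] and for square matrices [11]. We need the range in between, with leading constant one, and also the operator norms of Schur complements. The proofs borrow the leverage identity used in [10] and the idea of a moving spectral shift from [12, 13].

Section 2 sets up the problem and Section 3 states the results. Section 4 gives an exact example and Section 5 discusses limitations. The proofs are in the appendices.

## 2 Problem Setup and Motivation

### 2.1 Privacy background

We use $\rho$-zero-concentrated differential privacy (zCDP) with respect to replacing one private record. Adding $N(0,\Delta^2I/(2\rho))$ to a statistic of Euclidean sensitivity $\Delta$ is $\rho$-zCDP, and budgets add under composition [14].

### 2.2 Design assumptions

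There are $n_A$ private records $(\mathbf A,\mathbf y_A)$ and $n$ public records $(\mathbf B,\mathbf y_B)$, all i.i.d., with $n\ge d\ge2$. The covariate is $x=\Sigma^{1/2}z$, where $\mathbb Ezz^\top=I_d$ and $\Sigma\succ0$ is arbitrary. Put
$$k=n-d+1,\qquad \Lambda=1+\log(n/k),\qquad u_j=n-j+1.$$
For a random matrix, $\|\cdot\|_{L^q}$ is the $L^q$ norm of its operator norm.

**Definition 1 (Regular design).** The vector $z$ is *$K$-regular* if, for every $m$ and every $Q\in\mathbb R^{d\times m}$ with orthonormal columns,

- **(R1)** $\big\|\,\|Q^\top z\|^2-m\,\big\|_{L^{24}}\le Km^{3/4}$;
- **(R2)** $Q^\top z$ has a density bounded by $K^m$.

Rotations and marginals of $K$-regular vectors are $K$-regular. There are two main families of examples.

*Centered log-concave laws* are regular with an absolute constant $K$. Their marginals are isotropic and log-concave, so $\operatorname{Var}\|Q^\top z\|^2\le Cm\log(m+1)$ by [15]. The equivalence of moments of quadratic polynomials [16] then gives (R1). Condition (R2) is the slicing theorem [17].

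*Independent centered coordinates* with bounded densities and bounded 48th moments are also regular. Here (R1) follows from [18, Lemma B.26] and (R2) from [19, Theorem 1.1].

### 2.3 The cost of a public transformation

A *preconditioner* is a positive definite matrix $M$ computed from $\mathbf B$, possibly with randomization. The transformed covariate $M^{-1/2}x$ has second moment $\tilde\Sigma=M^{-1/2}\Sigma M^{-1/2}$. Its averaged condition number, in the sense of [1], is
$$\bar\kappa(M)=\frac{\operatorname{Tr}\tilde\Sigma}{d\,\lambda_{\min}(\tilde\Sigma)}.$$

A clipping radius $r$ that leaves most records intact has $r^2\gtrsim\operatorname{Tr}\tilde\Sigma$. The noise matrix $G$ then has norm of order $\sqrt d\,r^2/(n_A\sqrt\rho)$. So the stability condition $\|G\|\le\lambda_{\min}(\tilde\Sigma)/2$ amounts, up to the logarithm in the radius, to
$$n_A\sqrt\rho\ \gtrsim\ d^{3/2}\,\bar\kappa(M).\tag{1}$$
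We therefore seek the smallest $\bar\kappa$ that can be guaranteed for all $\Sigma$.

## 3 Main Method and Theoretical Guarantees

Constants $c,C$ depend only on $K$ in the lemmas. Elsewhere they may also depend on the failure probability $\eta\in(0,1)$.

### 3.1 The corrected regression procedure

Let $\mathbf B^\top\mathbf B=TT^\top$, with $T$ lower triangular with positive diagonal. Then $\hat\Sigma_B=TT^\top/n$. Define instead
$$\hat M=T\operatorname{diag}\Big(\frac1n,\frac1{n-1},\dots,\frac1{n-d+1}\Big)T^\top.\tag{2}$$
The number $T_{jj}^2$ is the residual sum of squares of covariate $j$ regressed on the earlier ones. Formula (2) divides it by its degrees of freedom $u_j$.

**Algorithm 1.** The parameters are a budget $\rho$ and radii $r_A,r_y$.

1. Compute $\hat M$ and $\hat\sigma^2=\|\mathbf y_B\|^2/n$.
2. Map each private record $(a,y)$ to $(\hat M^{-1/2}a,\ y/\hat\sigma)$. Clip the two parts to norms $r_A$ and $r_y$.
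3. Form their empirical second moment $\tilde\Sigma_A$ and cross-moment $\tilde\Sigma_{Ay}$.
4. Draw a symmetric $G$ with independent $N(0,\sigma_1^2)$ entries on and above the diagonal, and $g\sim N(0,\sigma_2^2I)$. Here $\sigma_1=2r_A^2/(n_A\sqrt\rho)$ and $\sigma_2=2r_Ar_y/(n_A\sqrt\rho)$.
5. Return $\bar\beta^{DP}=\hat\sigma\hat M^{-1/2}(\tilde\Sigma_A+G)^{-1}(\tilde\Sigma_{Ay}+g)$.

Apart from $\hat M$ and the radii, this is the algorithm of [1].

### 3.2 Spectral regularization

The analysis rests on two estimates for nearly square matrices. The first says that a regression with $u$ residual degrees of freedom leaves a residual Gram matrix of norm at most about $u$. The responses may depend on the regressors, and $u$ may be much smaller than $n$.

**Lemma 1 (Residual Gram matrix).** Let $(X,Y)\in\mathbb R^{n\times(p+v)}$ have i.i.d. $K$-regular rows, with $p,v\ge1$ and $u=n-p\ge1$. Let $\Pi$ project onto the orthogonal complement of the columns of $X$. There is an absolute constant $C_*$ with the following property. For every integer $l\ge C_*v$ there is a random variable $R\ge1$ such that
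$$\|R\|_{L^2}\le1+C(v/l)^{1/16},\qquad \mathbb P\big(\|Y^\top\Pi Y\|>(u+l)R\big)\le Cl^{-2}.$$

**Lemma 2 (Inverse trace).** Let $X\in\mathbb R^{n\times p}$ have i.i.d. $K$-regular rows, with $n\ge p\ge2$. Put $u=n-p+1$ and $\zeta=\frac un\operatorname{Tr}(X^\top X)^{-1}$. Then $\mathbb P(\zeta>t)\le Ct^{-1/4}$ for all $t>0$. If $u\ge7$, then $\mathbb E(\zeta-1)_+\le Cu^{-1/10}$.

**Theorem 1 (Conditioning after correction).** For every $K$-regular design, every $\Sigma$ and every $n\ge d$, the choice $M=\hat M$ satisfies, with probability at least $1-\eta$,
$$\frac{\operatorname{Tr}\tilde\Sigma}{d}\le\Lambda+C,\qquad \frac1{\lambda_{\min}(\tilde\Sigma)}\le\Lambda+C\Lambda^{4/5}.$$
In particular, $\bar\kappa(\hat M)\le\Lambda^2+C\Lambda^{9/5}$.

### 3.3 Optimality

**Theorem 2 (Lower bound for all preconditioners).** For every $n\ge d$ and every preconditioner $M$, there is a $\Sigma\succ0$ such that, under the design $N(0,\Sigma)$, with probability at least $1-\eta$,
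$$\bar\kappa(M)\ge\Lambda^2-C\Lambda^{3/2}.$$

The minimax averaged condition number is therefore $(1+o(1))\log^2(n/k)$ whenever $n/k\to\infty$. It is asymptotically the same for the Gaussian family as for the whole centered log-concave family.

### 3.4 Privacy and utility

Let $\hat\beta_A$ be the least-squares estimator from the unperturbed private sample, and let $\sigma_y^2=\mathbb Ey^2>0$.

**Theorem 3 (Privacy and utility).** Algorithm 1 is $\rho$-zCDP. Suppose further that $z$ is $K$-regular and that, for some $\alpha\in\{1,2\}$, all unit vectors $w$ and all $q\ge2$,
$$\|\langle z,w\rangle\|_{L^q}\le Kq^{\alpha/2},\qquad\|y\|_{L^q}\le Kq^{\alpha/2}\sigma_y.$$
Put $\Gamma=\log^\alpha(en_A/\eta)$, $r_A^2=C_1d\Lambda\Gamma$ and $r_y^2=C_1\Gamma$, with $C_1=C_1(K,\eta)$ large enough. Assume $\min(n,n_A/d)\ge C$ and
$$\varepsilon_A:=\frac{d^{3/2}\Lambda^2\Gamma}{\sqrt\rho\,n_A}\le c.$$
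Then, with probability at least $1-\eta$, no record is clipped and
$$\|\Sigma^{1/2}(\bar\beta^{DP}-\hat\beta_A)\|\le C\sigma_y\varepsilon_A.$$

Sub-Gaussian data have $\alpha=1$, and log-concave data have $\alpha=2$.

### 3.5 Comparison with the public second moment

**Proposition 1 (Second-moment benchmark).** For every $K$-regular design and every $\Sigma$, with probability at least $1-\eta$,
$$c\,n/k\le\bar\kappa(\hat\Sigma_B)\le C\,n/k.$$

The improvement thus holds at each $\Sigma$ separately.

| Public sample size | $\bar\kappa(\hat\Sigma_B)$ | Minimax value, attained by $\hat M$ |
|---|---|---|
| $d+O(1)$ | $\asymp d$ | $(1+o(1))\log^2d$ |
| $d+d^{\theta}$, $0<\theta<1$ | $\asymp d^{1-\theta}$ | $((1-\theta)^2+o(1))\log^2d$ |
| $(1+\epsilon)d$, $1/d\le\epsilon\to0$ | $\asymp1/\epsilon$ | $(1+o(1))\log^2(1/\epsilon)$ |

At $n=d$, the right side of (1) is of order $d^{5/2}$ for $\hat\Sigma_B$ and $d^{3/2}\log^2d$ for $\hat M$.

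## 4 An Exact Gaussian Example

For Gaussian data, identity (8) below and the inverse-Wishart mean give the expected trace exactly. At $n=d+2$, the value of $\mathbb E\operatorname{Tr}\tilde\Sigma/d$ is $d+2$ for $\hat\Sigma_B$. For $\hat M$ it is $1+(1+1/d)\sum_{i\le d}1/i$.

| $d$ | $\hat\Sigma_B$ | $\hat M$ |
|---|---|---|
| 10 | 12 | 4.22 |
| 100 | 102 | 6.24 |
| 1000 | 1002 | 8.49 |

The squared clipping radius scales with this trace. In exchange, $\lambda_{\min}(\tilde\Sigma)$ decreases, but Theorem 1 limits that loss to a logarithmic factor.

## 5 Conclusion and Future Work

Most of the loss near $n=d$ comes from the choice of the empirical second moment. The unavoidable part is $\log^2(n/k)$, and a diagonal rescaling attains it.

Theorem 2 concerns $\bar\kappa$, and hence condition (1). It is not a lower bound on the error of general private regression algorithms, which may use several rounds. It also allows arbitrarily ill-conditioned $\Sigma$, so prior knowledge of $\Sigma$ could help. Condition (R2) excludes discrete covariates and an intercept. The lower-order constants are not optimized, and no simulations were run. Whether (R1) can be replaced by sub-Gaussianity alone remains open.

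## Appendix A. Technical tools

We use the following published results.

- **(T1)** [13, Theorem 1.1]. Suppose $\mathbb Ezz^\top=I_p$, and $\mathbb P(\|Pz\|^2>t)\le C't^{-2}$ for all orthogonal projections $P$ and all $t>C'\operatorname{rank}P$. For $\epsilon\in(0,1)$, any $b\ge C''\epsilon^{-4}p$ independent copies satisfy $\mathbb E\|b^{-1}\sum z_iz_i^\top-I\|\le\epsilon$. The constant $C''$ depends only on $C'$.
- **(T2)** [20, Theorem 6.20]. Independent centered random matrices satisfy $\|\sum\xi_i\|_{L^8}\le C(\|\sum\xi_i\|_{L^1}+\|\max_i\|\xi_i\|\|_{L^8})$.
- **(T3)** [21]. If independent vectors $z_i\in\mathbb R^s$ have densities at most $K^s$ and $\sum w_i^2=1$, then $\sum w_iz_i$ has density at most $(\sqrt eK)^s$.

We also use three elementary facts.

- **(F1)** A vector $z\in\mathbb R^s$ with density at most $K^s$ satisfies $\mathbb P(\|z\|\le\delta\sqrt s)\le(C\delta)^s$.
- **(F2)** For an integer $m$, a matrix $0\preceq F\preceq I$ with trace $m$ is a convex combination of projections of rank $m$. The same holds with "at most $m$" in both places. Hence (R1) gives $\|z^\top Fz-\operatorname{Tr}F\|_{L^{24}}\le Km^{3/4}$ whenever $\operatorname{Tr}F\le m$.
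- **(F3)** If $X$ has full row rank, then $\operatorname{Tr}(XX^\top)^{-1}=\sum_i\delta_i^{-2}$, where $\delta_i$ is the distance from row $i$ to the span of the other rows.

**Lemma 3 (Blocks of rows).** Let $X\in\mathbb R^{b\times p}$ have i.i.d. $K$-regular rows.

(a) If $b\ge p$, then $\|X^\top X/b-I\|_{L^8}\le C(p/b)^{1/4}$. For all $b$ and $p$, $\|X^\top X\|_{L^8}\le C\max(b,p)$.

(b) Let $m\ge10^6b$ be an integer. Let $\lambda\ge0$ and $0\preceq F\preceq I$ satisfy $\lambda+\operatorname{Tr}F\ge m-m^{7/8}$. Then $\Phi=m\|(\lambda I+XFX^\top)^{-1}\|$ satisfies
$$\|(\Phi-1)_+\|_{L^3}\le C(b/m)^{1/8}.$$

## Appendix B. Proofs for Lemmas

### B.1 Proof of Lemma 3

**(a)** Condition (R1) and Markov's inequality give the hypothesis of (T1). This proves the first bound in $L^1$ when $b/p$ exceeds a constant. The remaining case follows because adding rows increases $\|X^\top X\|$. By (R1),
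$$\big\|\max_i\|z_i\|^2\big\|_{L^8}\le p+Kb^{1/8}p^{3/4}\le Cb(p/b)^{3/4},$$
so (T2) upgrades the bound to $L^8$. Adding rows also gives the second assertion.

**(b)** Let $s=\min(\lfloor\operatorname{Tr}F\rfloor,m)$. The quantity $(\Phi-1)_+$ is convex and decreasing in $F$, and decreasing in $\lambda$. By (F2) we may take $F$ to be a projection of rank $s$. Passing to a marginal, we take $p=s$ and $F=I$. After replacing $\lambda$ by $\min(\lambda,m-s)$, we have $|\lambda+s-m|\le m^{7/8}+1$.

Put $E=(\lambda I+XX^\top)/m-I$. By (R1), its diagonal part has $L^8$ norm at most $C(m^{-1/8}+b^{1/8}m^{-1/4})$.

The off-diagonal part of $XX^\top$ is twice the average, over all subsets $J$ of the rows, of its restriction to the entries between $J$ and $J^c$. That restriction has norm
$$\|X_JX_{J^c}^\top\|\le\|X_JQ\|\,\|X_{J^c}\|,$$
where $Q$ is an orthonormal basis of the row space of $X_{J^c}$. Conditioning on $X_{J^c}$ and using (a) twice bounds its $L^8$ norm by $C\sqrt{bm}$. Thus $\|E\|_{L^8}\le C(b/m)^{1/8}$.

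Since $\Phi-1\le\Phi\|E\|$, it remains to show that $\|\Phi\|_{L^6}\le C$. If $s<m/2$, then $\lambda\ge m/4$ and $\Phi\le4$. Otherwise $b\le s/4$. For $\delta\in(0,1)$, take a $\delta^2$-net of the unit sphere of $\mathbb R^b$. Part (a), (T3) and (F1) give
$$\mathbb P\big(\lambda_{\min}(XX^\top)\le\delta^2s\big)\le\mathbb P(\|X\|>\sqrt s/\delta)+(3/\delta^2)^b(C\delta)^s\le C\delta^{16}.$$
Hence $\mathbb P(\Phi>t)\le Ct^{-8}$, which suffices. ∎

### B.2 Proof of Lemma 1

We add rows in blocks while lowering a ridge penalty, at a rate that makes the two effects cancel to first order. Extend the rows to an infinite i.i.d. sequence, and let $X_N,Y_N$ consist of the first $N$ rows. Set
$$a=\frac{u+l}{n+l},\qquad m_N=n+l-N,\qquad\lambda_N=am_N,$$
$$H_N(\lambda)=\min_\Theta\big[(Y_N-X_N\Theta)^\top(Y_N-X_N\Theta)+\lambda(I+\Theta^\top\Theta)\big].$$
The ridge solution attains this minimum in the semidefinite order. We have $H_0(\lambda_0)=(u+l)I$. Also $Y^\top\Pi Y\preceq H_N(\lambda)$ for all $N\ge n$ and $\lambda>0$.

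**Step 1: effective dimension.** Fix $N<n$ and write $m=m_N$ and $\lambda=\lambda_N$. Let
$$F=\lambda(X_N^\top X_N+\lambda I)^{-1},\qquad\mathcal E_N=\{\lambda+\operatorname{Tr}F\ge m-m^{7/8}\}.$$
We claim that
$$\mathbb P(\mathcal E_N^c)\le Cm^{-3}.\tag{3}$$
For $N=0$ this holds because $\lambda+\operatorname{Tr}F=m$. For $N\ge1$, define $F_i$ like $F$ but without row $x_i$, and put $q_i=\lambda+x_i^\top F_ix_i$. The Sherman–Morrison formula gives
$$\operatorname{Tr}F_i\le\operatorname{Tr}F+1,\qquad\sum_{i\le N}\frac\lambda{q_i}=N-p+\operatorname{Tr}F.$$
On $\mathcal E_N^c$, the last expression is less than $N-p+m-\lambda=aN$. So the harmonic mean of the $q_i$ exceeds $\lambda/a=m$, and their arithmetic mean does too. Moreover, every $\operatorname{Tr}F_i$ is at most $m$ on this event. It follows that
$$\frac1N\sum_i\big(x_i^\top F_ix_i-\operatorname{Tr}F_i\big)\mathbf 1\{\operatorname{Tr}F_i\le m\}>m^{7/8}-1.$$
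Since $F_i$ is independent of $x_i$, the left side has $L^{24}$ norm at most $Km^{3/4}$ by (F2). Markov's inequality proves (3).

**Step 2: one block.** Let $(X',Y')$ be the next $b=\lceil\sqrt{vm}\rceil$ rows, and put $\gamma=b/m$. For $C_*$ large, $m\ge10^6b$. Let $\Theta$ attain $H_N(\lambda)$, and set
$$\Omega=\begin{pmatrix}-\Theta\\I\end{pmatrix},\qquad E=(X',Y')\Omega,\qquad D=\lambda I+X'FX'^\top.$$
Completing the square shows that $H_{N+b}(\lambda)$ is attained at $\Theta+\Delta$, where $\Delta=FX'^\top D^{-1}E$, and that
$$H_{N+b}(\lambda)=H_N(\lambda)+\lambda E^\top D^{-1}E.$$

Let $Q$ be an orthonormal basis of the range of $\Omega$, and put $\theta=\|D^{-1}\|\,\|(X',Y')Q\|^2$. Since $F^2\preceq F$,
$$\Delta^\top\Delta\preceq E^\top D^{-1}E\preceq\theta\,\Omega^\top\Omega.$$
The matrix $\Omega'$ built from $\Theta+\Delta$ therefore satisfies $\Omega'^\top\Omega'\succeq(1-2\sqrt\theta)\Omega^\top\Omega$.

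Now evaluate the objective with penalty $\lambda_{N+b}=(1-\gamma)\lambda$ at $\Theta+\Delta$. This gives
$$H_{N+b}(\lambda_{N+b})\preceq H_N(\lambda)+\lambda(\theta-\gamma+2\gamma\sqrt\theta)\,\Omega^\top\Omega.$$
Since $\lambda\Omega^\top\Omega\preceq H_N(\lambda)$, we obtain
$$H_{N+b}(\lambda_{N+b})\preceq(1+\epsilon_N)H_N(\lambda_N),\qquad\epsilon_N=(\theta-\gamma)_++2\gamma\sqrt\theta.\tag{4}$$

Condition on the first $N$ rows, and suppose that $\mathcal E_N$ holds. The ratio $\theta/\gamma$ is the product of $m\|D^{-1}\|$ and $\|(X',Y')Q\|^2/b$. Lemma 3 and Hölder's inequality give
$$\|(\theta/\gamma-1)_+\|_{L^2}\le C\big[(b/m)^{1/8}+(v/b)^{1/4}\big]\le C(v/m)^{1/16}.$$
In particular $\|\sqrt\theta\|_{L^2}\le C\sqrt\gamma$. So the conditional $L^2$ norm of $\epsilon_N$ is at most $C\gamma(v/m)^{1/16}$.

**Step 3: iteration.** Start at $N=0$ and add blocks until $N\ge n$. The block boundaries are deterministic, and the final value of $m_N$ is at least $l/2$. Let $R=\prod(1+\epsilon_N\mathbf 1_{\mathcal E_N})$, where the product runs over the blocks. Successive conditioning gives
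$$\log\|R\|_{L^2}\le C\sum\frac bm\Big(\frac vm\Big)^{1/16}\le C\int_{l/2}^\infty\Big(\frac vt\Big)^{1/16}\frac{dt}t\le C(v/l)^{1/16}.$$
By (3), all the events $\mathcal E_N$ hold except with probability $Cl^{-2}$. When they hold, (4) gives $\|Y^\top\Pi Y\|\le(u+l)R$. ∎

### B.3 Proof of Lemma 2

Let $z_i$ be the rows and $V_N=\sum_{i\le N}z_iz_i^\top$. For $V\succeq0$ with eigenvalues $\mu_1\le\dots\le\mu_p$, put $\tau_s(V)=\sum_{i\ge s}1/\mu_i$. This is decreasing in $V$, and it is zero if $s>p$.

**Step 1: all but the smallest eigenvalues.** Let $3\le s\le p$ and fix $V\succ0$. Group its eigenvectors into consecutive blocks $Q_1,\dots,Q_{\lfloor p/s\rfloor}$ of size $s$. Then
$$z^\top V^{-1}z\ge\sum_h\frac{\|Q_h^\top z\|^2}{\mu_{sh}}\ge\tau_s(V)\,\xi,$$
where $\xi$ is a convex combination of the variables $\|Q_h^\top z\|^2/s$.

We have $\mathbb E(1/\xi-1)_+\le Cs^{-1/4}$. By convexity it suffices to check this for a single block. For $s\ge5$ it follows from Cauchy–Schwarz, (F1) and (R1). For $s=3,4$ it follows from (F1) alone.

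For $N>p$ the leverages sum to $p$, so
$$N-p=\sum_{i\le N}\frac1{1+z_i^\top(V_N-z_iz_i^\top)^{-1}z_i}.\tag{5}$$
Apply the preceding bound to each term, and use $\tau_s(V_N-z_iz_i^\top)\ge\tau_s(V_N)$. With $\Xi=N^{-1}\sum_i1/\xi_i$, this gives
$$\tau_s(V_N)\le\frac N{N-p}\,\Xi,\qquad\mathbb E(\Xi-1)_+\le Cs^{-1/4}.\tag{6}$$

For $N=p-2$, (F3) writes $\tau_3(V_N)$ as a sum of inverse squared distances to independent subspaces of codimension three. Its mean is at most $Cp$ by (F1). Together with monotonicity and (6), this yields
$$\mathbb E\tau_3(V_N)\le\frac{Cn}{\max(N-p,1)}\qquad(p-2\le N\le n).\tag{7}$$

**Step 2: two more rows control the rest.** Fix $V\succeq0$ with $\tau=\tau_3(V)<\infty$, and work in its eigenbasis. Let $V'=\operatorname{diag}(\mu_3,\dots,\mu_p)$. Write two fresh rows as $Y=(Y_1,Y_2)$, with $Y_1$ of size $2\times2$. Then
$$V+Y^\top Y\succeq U^\top U,\qquad U=\begin{pmatrix}Y_1&Y_2\\0&V'^{1/2}\end{pmatrix}.$$
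Inverting $U$ gives
$$\operatorname{Tr}(V+Y^\top Y)^{-1}\le\tau+\|Y_1^{-1}\|_F^2\big(1+\|Y_2V'^{-1/2}\|_F^2\big).$$
By (F3) and (F1), $\mathbb P(\|Y_1^{-1}\|_F^2>t^{2/3})\le Ct^{-1/3}$. Also $\mathbb E\|Y_2V'^{-1/2}\|_F^2=2\tau$. Hence
$$\mathbb P\big(\operatorname{Tr}(V+Y^\top Y)^{-1}>t(1+\tau)\big)\le Ct^{-1/3}.$$

Take $V=V_{n-2}$. By (7), $1+\tau\le t^{1/4}n/u$ except with probability $Ct^{-1/4}$. Using the last display with $t^{3/4}$ in place of $t$ proves that $\mathbb P(\zeta>t)\le Ct^{-1/4}$.

If $u\ge7$, take $V=V_{n-8}$ and split the last eight rows into four pairs. The trace $\operatorname{Tr}V_n^{-1}$ is at most the minimum of the four resulting traces, which are conditionally independent. The conditional tail becomes $Ct^{-4/3}$, which is integrable. By (7), $\mathbb E\operatorname{Tr}V_n^{-1}\le Cn/u$.

**Step 3: the leading constant.** By Step 2 we may assume $u\ge20$. For $n-\lfloor u/2\rfloor\le N<n$, Step 2 gives $\mathbb E\operatorname{Tr}V_N^{-1}\le Cn/u$. Put
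$$\delta_N=\operatorname{Tr}V_N^{-1}-\operatorname{Tr}V_{N+1}^{-1}=\frac{\|V_N^{-1}z_{N+1}\|^2}{1+z_{N+1}^\top V_N^{-1}z_{N+1}}.$$
By (R2), $\mathbb E|\langle z,w\rangle|\ge c$ for every unit vector $w$. Combining this with Cauchy–Schwarz gives
$$c\,(\mathbb E\|V_n^{-1}\|)^2\le(\mathbb E\|V_N^{-1}z_{N+1}\|)^2\le C(n/u)\,\mathbb E\delta_N.$$
The $\delta_N$ telescope, so summing over $N$ yields $\mathbb E\|V_n^{-1}\|\le Cn/u^{3/2}$.

Finally, $\operatorname{Tr}V_n^{-1}\le s\|V_n^{-1}\|+\tau_s(V_n)$. By (6),
$$\mathbb E(\zeta-1)_+\le C(su^{-1/2}+s^{-1/4}+u^{-1}).$$
Take $s=\lceil u^{2/5}\rceil$. ∎

## Appendix C. The Main Proofs

Each proof uses a bounded number of events. Constants are chosen so that their failure probabilities sum to at most $\eta$.

### C.1 Reduction and proof of Proposition 1

Write $\Sigma=LL^\top$, with $L$ lower triangular with positive diagonal. Then $\mathbf B=XL^\top$, where $X$ has i.i.d. $K$-regular rows. Let $W=X^\top X=ZZ^\top$ be the Cholesky factorization. Then $T=LZ$, so
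$$\hat M=LM_0L^\top,\qquad M_0=Z\operatorname{diag}(1/u_j)Z^\top.$$
The eigenvalues of $\tilde\Sigma$ are those of $M_0^{-1}$ when $M=\hat M$, and those of $nW^{-1}$ when $M=\hat\Sigma_B$.

Let $W_j$ be the leading $j\times j$ block of $W$. Let $S_j=X^\top\Pi_jX$, where $\Pi_j$ projects onto the orthogonal complement of the first $j-1$ columns of $X$. The squared norms of the first $j$ rows of $Z^{-1}$ sum to $\operatorname{Tr}W_j^{-1}$. The outer products of columns $j,\dots,d$ of $Z$ sum to $S_j$. Summation by parts gives
$$\operatorname{Tr}M_0^{-1}=\sum_{j<d}\operatorname{Tr}W_j^{-1}+k\operatorname{Tr}W^{-1},\qquad M_0=\frac Wn+\sum_{j=2}^d\frac{S_j}{u_j(u_j+1)}.\tag{8}$$

With the required probability,
$$\|W\|\le Cn,\qquad\operatorname{Tr}W^{-1}\le Cd/k.\tag{9}$$
The first bound follows from Lemma 3(a). If $n/d$ exceeds a large constant, that lemma also gives $W\succeq nI/2$, and hence the second bound. Otherwise the second bound follows from Lemma 2. Since $\bar\kappa(\hat\Sigma_B)=\|W\|\operatorname{Tr}(W^{-1})/d$, the upper bound in Proposition 1 follows.

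For the lower bound, let $z$ be a fresh row. Jensen's inequality and (5), applied with $n+1$ rows, give
$$\mathbb E\frac1{1+\operatorname{Tr}W^{-1}}\le\mathbb E\frac1{1+z^\top W^{-1}z}=\frac k{n+1}.$$
So $1+\operatorname{Tr}W^{-1}\ge cn/k$ by Markov's inequality. Also $\|W\|\ge\|z_1\|^2\ge cd$ by (F1). Since $\bar\kappa\ge1$ always, we get $\bar\kappa(\hat\Sigma_B)\ge c(1+\operatorname{Tr}W^{-1})\ge cn/k$. ∎

### C.2 Proof of Theorem 1

If $\Lambda$ is bounded by a constant, the theorem follows from (9) and $W/n\preceq M_0\preceq W/k$. So assume that $\Lambda$ is large.

**Trace.** Apply Lemma 2 to the first identity in (8). Its tail bound shows that $k\operatorname{Tr}W^{-1}$ and the at most six terms with $u_j<7$ contribute at most $Cn$. The same holds for the term $j=1$, since $\operatorname{Tr}W_1^{-1}\le\operatorname{Tr}W_2^{-1}$.

For the remaining terms, $\sum n/u_j\le n\Lambda$ and
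$$\mathbb E\sum\big(\operatorname{Tr}W_j^{-1}-n/u_j\big)_+\le Cn\sum_{u\ge1}u^{-11/10}\le Cn.$$
Thus $\operatorname{Tr}M_0^{-1}\le n(\Lambda+C)$. The trace bound follows because $n/d\le1+2e^{1-\Lambda}$.

**Norm.** Put $\delta=\Lambda^{-9}$. For $2\le j\le d$, split the coordinates $j,\dots,d$, on which $S_j$ is supported, into
$$I_j=\{i:u_i\le\delta u_j\},\qquad J_j=\{i:\delta u_j<u_i\le u_j\}.$$
Let $\alpha_j=\|(S_j)_{I_jI_j}\|/u_j$, with $\alpha_j=0$ if $I_j$ is empty. Let $\beta_j=\|S_j\|/u_j$. We apply Lemma 1 twice, with $p=j-1$.

- Take all coordinates $j,\dots,d$ as responses, and $l=L_0u_j$ for a large integer constant $L_0$. Then $\beta_j\le(1+L_0)R_j$ with $\|R_j\|_{L^2}\le C$, except with probability $C(L_0u_j)^{-2}$.
- If $I_j\ne\emptyset$, then $u_j\ge\Lambda^9$. Take $I_j$ as responses and $l=\lceil u_j/\Lambda\rceil$, so that $|I_j|/l\le\Lambda^{-8}$. Then $\alpha_j\le(1+2/\Lambda)R_j'$ with $R_j'\ge1$ and $\mathbb E(R_j'-1)\le C\Lambda^{-1/2}$, except with probability $C\Lambda^2u_j^{-2}$.

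The failure probabilities sum to at most $C(L_0^{-2}+\Lambda^{-7})$, where $C$ depends only on $K$. The weights $\pi_j=1/(u_j+1)$ sum to at most $\Lambda$. Markov's inequality therefore gives
$$\sum\pi_j\alpha_j\le\Lambda+C\sqrt\Lambda,\qquad\sum\pi_j\beta_j^2\le C\Lambda.$$

For every unit vector $w$,
$$(w^\top S_jw/u_j)^{1/2}\le\sqrt{\alpha_j}+\sqrt{\beta_j}\,\|w_{J_j}\|.$$
For each coordinate $i$, the indices $j$ with $i\in J_j$ have total weight at most $\log(2/\delta)$. By Cauchy–Schwarz,
$$\sum_j\pi_j\beta_j\|w_{J_j}\|^2\le\max_i\sum_{j:\,i\in J_j}\pi_j\beta_j\le\sqrt{C\Lambda\log(2/\delta)}\le C\Lambda^{3/5}.$$
Minkowski's inequality, (8) and (9) now give
$$\|M_0\|\le C+\Big(\sqrt{\Lambda+C\sqrt\Lambda}+C\Lambda^{3/10}\Big)^2\le\Lambda+C\Lambda^{4/5}.\qquad∎$$

### C.3 Proof of Theorem 2

We may assume that $\Lambda$ is large. For Gaussian data, Bartlett's decomposition says that the entries of $Z$ are independent, with $Z_{jj}^2\sim\chi^2_{u_j}$ and $Z_{ij}\sim N(0,1)$ for $i>j$ [22]. We use Anderson's inequality [23]: a fixed shift makes the norm of a centered Gaussian vector stochastically larger.

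**Step 1: equivariant preconditioners.** Let $M=TUU^\top T^\top$, with $U$ a fixed lower triangular matrix with positive diagonal. Then
$$\bar\kappa(M)=\|ZU\|^2\,\|(ZU)^{-1}\|_F^2/d.\tag{10}$$
All sums in this step run over $j<d$. Put
$$w_j=u_jU_{jj}^2,\qquad\bar w_j=\min(w_j,\sqrt\Lambda),\qquad H=\sum1/u_j\in[\Lambda-2,\Lambda].$$
Scaling $U$ does not change (10). By continuity, we may scale it so that $\sum\bar w_j/u_j=H$.

Expose the last row of $Z$ from right to left. Given the entries already exposed, $(ZU)_{dj}$ is Gaussian with variance $w_j/u_j$. Hence $\|ZU\|^2$ stochastically dominates $\sum\bar w_jg_j^2/u_j$, where the $g_j$ are independent standard normals. This sum has mean $H$ and variance at most $2\Lambda$. So, with probability at least $1-\eta/4$,
$$\|ZU\|^2\ge\Lambda-C\sqrt\Lambda.\tag{11}$$

Next, let $r_j$ be row $j$ of $(ZU)^{-1}$. Let $Z_-$ be the leading block of $Z$ of size $j-1$, and let $g=(Z_{j1},\dots,Z_{j,j-1})^\top$. Block inversion gives, for a deterministic vector $h$,
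$$U_{jj}^2\|r_j\|^2\ge\|Z_-^{-\top}(g-Z_{jj}h)\|^2/Z_{jj}^2.$$
Condition on $Z_-$ and $Z_{jj}$, and remove the shift by Anderson's inequality. By Hotelling's distribution [22], $\|Z_-^{-\top}g\|^2\sim\chi^2_{j-1}/\chi^2_{u_j+1}$. Thus $U_{jj}^2\|r_j\|^2$ stochastically dominates
$$\frac{\chi^2_{n-u_j}}{\chi^2_{u_j+1}\,\chi^2_{u_j}},$$
with the three variables independent.

Set $\phi_j=\min(1,u_j^2U_{jj}^2\|r_j\|^2/n)$. For nonnegative numbers, $(1-abc)_+\le(1-a)_++(1-b)_++(1-c)_+$. Therefore
$$\mathbb E(1-\phi_j)\le u_j/n+Cu_j^{-1/2}.$$
It follows that $\mathbb E\sum(1-\phi_j)/u_j\le C$. With probability at least $1-\eta/4$, we thus have $\sum\phi_j/u_j\ge H-C$. On this event, $1/w_j\ge1/\bar w_j-\Lambda^{-1/2}$ and Cauchy–Schwarz give
$$\frac{\|(ZU)^{-1}\|_F^2}n\ge\sum\frac{\phi_j}{u_jw_j}\ge\frac{(\sum\phi_j/u_j)^2}{\sum\bar w_j/u_j}-\frac H{\sqrt\Lambda}\ge\Lambda-C\sqrt\Lambda.$$

Combine this with (11) and $n\ge d$. Let $\ell(Z,U)$ be the indicator that (10) is at least $\Lambda^2-C\Lambda^{3/2}$. We have shown that
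$$\mathbb E\ell(Z,U)\ge1-\eta/2\quad\text{for every }U.\tag{12}$$

**Step 2: arbitrary preconditioners.** This is the Hunt–Stein argument [7]. In the factorization $\mathbf B=QT^\top$, the frame $Q$ is uniform and independent of $T$. Any preconditioner can therefore be written as $TUU^\top T^\top$ with $U=U(T,\omega)$. Here $\omega$ is independent of $T$, and its law does not depend on $\Sigma$.

The group of lower triangular matrices with positive diagonal is solvable, and hence amenable. Let $\nu$ be its right Haar measure. There are compact sets $F_i$ of positive measure with $\nu(F_i\setminus F_iz)/\nu(F_i)\to0$ for every group element $z$ [24]. Substituting $T=LZ$ and using (12),
$$\int_{F_i}\mathbb E\ell(Z,U(LZ,\omega))\,d\nu(L)=\mathbb E\int_{F_iZ}\ell(Z,U(T,\omega))\,d\nu(T)\ge(1-\eta/2)\,\nu(F_i)-\mathbb E\nu(F_i\setminus F_iZ).$$
Divide by $\nu(F_i)$ and apply dominated convergence. Some $L$ has $\mathbb E\ell(Z,U(LZ,\omega))\ge1-\eta$. Take $\Sigma=LL^\top$. ∎

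### C.4 Proof of Theorem 3

The two clipped statistics have sensitivities at most $2r_A^2/n_A$ and $2r_Ar_y/n_A$. Each release is therefore $\rho/2$-zCDP, which proves privacy.

For utility, work on the event of Theorem 1. By Chebyshev's inequality, we may also assume $\sigma_y/2\le\hat\sigma\le2\sigma_y$. Given the public data, the triangle inequality in an eigenbasis shows that $\|\hat M^{-1/2}x\|^2$ has $L^q$ norm at most $Cq^\alpha\operatorname{Tr}\tilde\Sigma$. Apply Markov's inequality with $q$ a constant multiple of $\log(en_A/\eta)$, and take a union bound. This shows that no covariate is clipped. The same argument applies to the responses.

With the required probability, Lemma 3(a), Markov's inequality and the standard Gaussian norm bounds give
$$\tilde\Sigma_A\succeq\tilde\Sigma/2,\qquad\|\mathbf y_A\|^2\le Cn_A\sigma_y^2,\qquad\|G\|\le C\sqrt d\,\sigma_1,\qquad\|g\|\le C\sqrt d\,\sigma_2.$$
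Since $\|\tilde\Sigma^{-1}\|\le C\Lambda$, both $\|\tilde\Sigma^{-1/2}G\tilde\Sigma^{-1/2}\|$ and $\|\tilde\Sigma^{-1/2}g\|$ are at most $C\varepsilon_A$. For $\varepsilon_A\le c$, it follows that $\tilde\Sigma_A+G\succeq\tilde\Sigma/4$.

Let $\tilde\beta=\hat M^{1/2}\hat\beta_A/\hat\sigma$. The error in the transformed coordinates is $(\tilde\Sigma_A+G)^{-1}(g-G\tilde\beta)$. Hence
$$\|\Sigma^{1/2}(\bar\beta^{DP}-\hat\beta_A)\|\le4\hat\sigma\|\tilde\Sigma^{-1/2}(g-G\tilde\beta)\|\le C\varepsilon_A\,\hat\sigma\big(1+\|\tilde\Sigma^{1/2}\tilde\beta\|\big).$$
Finally, $\hat\sigma^2\|\tilde\Sigma^{1/2}\tilde\beta\|^2\le2\|\mathbf A\hat\beta_A\|^2/n_A\le2\|\mathbf y_A\|^2/n_A\le C\sigma_y^2$. ∎
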